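\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TG}{\operatorname{TrunG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Elementary Proofs of Penetration and Accuracy Bounds for
Private Basic Reproduction Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The basic reproduction number $R_0$ of a networked epidemic limits how
many people can escape infection: in some community, the final susceptible
fraction is at most $1/R_0$. Chen et al.\ derived this penetration bound
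from a theorem on positive feedback systems, and they gave two accuracy
bounds for a differentially private version of $R_0$. We first prove the
penetration bound by one integration by parts and a row-sum estimate. The
proof covers SIS and SIR models together and uses neither stability theory
nor the Perron--Frobenius theorem. We next recover the mean and variance
bounds for the private $R_0$, with the same constants. Finally, we show
that the concentration bound of Chen et al.\ is false in the far tail. A
short argument with one random direction proves it once the constant $2$
in its exponent is replaced by $4.003$. No constant below $4$ works for
all networks.
\end{abstract}

\section{Introduction}
A networked compartmental model follows an infection through communities
that are in contact with one another. Much of its behavior is governed by
one number, the spectral radius $R_0$ of its next generation matrix. That
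matrix is built from contact and travel data, so an agency may want to
perturb it before announcing $R_0$.

Chen et al.~\cite{source} study this procedure in three theorems. The first
says that some community ends with a susceptible fraction of at most
$1/R_0$. The second bounds the mean and variance of the error that privacy
causes in $R_0$. The third is a tail bound for the error in $1/R_0$. We
regard the first as the main theorem, since it leads their list of
contributions and has the longest proof. We treat the other two as well.

This paper contributes the following:
\begin{enumerate}
\item A proof of the penetration bound at full strength, in a few lines of
calculus (Theorem~\ref{thm:pen}). It also applies to directed networks and
to infections that never die out.
\item A proof of the mean and variance bounds at full strength
(Theorem~\ref{thm:moment}).
\item A short proof of a corrected tail bound (Theorem~\ref{thm:tail}),
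and a counterexample showing that the correction is necessary and nearly
optimal (Proposition~\ref{prop:sharp}).
\end{enumerate}
The proofs invoke no result from the references.

\textbf{Relation to prior work: }
The penetration bound is not new. In~\cite{source}, its SIS case is quoted
from the SIS threshold theorem, which goes back to~\cite{ly}. Its SIR case
is reduced to a theorem of Khong and Su~\cite[Thm.~5]{ks}. They approximate
the dynamics by a linear system, apply the Krein--Rutman theorem, and use a
stability criterion for positive feedback loops. The shortest earlier route
known to us weights the infection equation by a positive left eigenvector,
in the manner of~\cite{mei,almeida}. That calculation is brief, but the
eigenvector comes from Perron--Frobenius theory. Our calculation is about
as brief and has no such theorem behind it, because the trajectory itself
supplies the positive vector. Its two ingredients are classical. The
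infection equation is integrated over time in derivations of final size
relations~\cite{km}, \cite[Thm.~12]{ks}, and the row-sum estimate is the
easy half of the Collatz--Wielandt formula~\cite{collatz}.

For the accuracy bounds, we keep from~\cite{source} the reduction to a norm
of the noise and the split of the noise into bias and fluctuation. The
sub-Gaussian property of truncated Gaussians is known, and the optimal
constant is given in~\cite{barreto}. We obtain it from Stein's integration
by parts. Norms of random matrices are usually bounded with a net and a
union bound~\cite[Sec.~4.4]{vershynin}. Nets have been avoided by averaging
over directions, using a variational formula in~\cite{zhivotovskiy} and
estimates for Bessel functions in~\cite{liu}. We borrow this idea, which
also underlies randomized norm estimation~\cite{dixon}. Our version needs
only the ratio of the volumes of two balls.

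\section{Background and Problem Formulation}
This section recalls the setting of~\cite{source}.

\subsection{Notation}
Let $[n]=\{1,\dots,n\}$. Inequalities between vectors are entrywise. The
spectral radius, spectral norm and Frobenius norm of a matrix $M$ are
$\rho(M)$, $\|M\|_2$ and $\|M\|_F$. The spectral radius is at most any
induced norm, and in particular at most the largest absolute row sum. For
symmetric $M$ we have $\rho(M)=\|M\|_2\le\|M\|_F$. The standard normal
density and distribution function are $\varphi$ and $\Phi$. We set
$1/0=\infty$.

\subsection{Networked Epidemic Models}
The vectors $s(t),x(t),r(t)\in[0,1]^n$ list the susceptible, infected and
recovered fractions of $n$ communities, with $s_i+x_i+r_i=1$. Let $B$ be
the nonnegative transmission matrix, and let
$\Gamma=\diag(\gamma_1,\dots,\gamma_n)$ hold the recovery rates, with
$\gamma_{\min}=\min_i\gamma_i>0$. In both models,
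\begin{equation}\label{eq:x}
\dot x=\diag(s)Bx-\Gamma x .
\end{equation}
The SIS model has $r=0$. The SIR model has $\dot s=-\diag(s)Bx$ and
$\dot r=\Gamma x$. We put $W=\Gamma^{-1}B$ and $R_0=\rho(W)$. The network
is connected: each node can be reached from every other along edges
$j\to i$ with $w_{ij}>0$.

Every SIR trajectory tends to a disease-free equilibrium. Indeed, $s$ and
$r$ are monotone and bounded, so $x$ converges, and its limit is $0$
because otherwise $r$ would be unbounded.

\subsection{Setup for Private Analysis}
For the privacy results, $W$ is symmetric, as in~\cite{source}. The set
$E=\{(i,j)\in[n]^2:w_{ij}>0\}$ of ordered pairs is public, and $n_w=|E|$.
Each positive weight $w_{ij}$ lies in a public interval
$(\underline w_{ij},\bar w_{ij}]\subset(0,\infty)$, which is the same for
$(i,j)$ and $(j,i)$.

\subsection{Problem Statement}
\begin{problem}
Derive the penetration bound directly from~\eqref{eq:x}.
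\end{problem}
\begin{problem}
Bound the errors that privacy causes in $R_0$ and $1/R_0$ by elementary
arguments with explicit constants.
\end{problem}

\subsection{Probability Background}
\begin{definition}
For $\sigma>0$ and finite $l<u$, the law $\TG(\mu,\sigma,l,u)$ is the
normal law $N(\mu,\sigma^2)$ conditioned on $(l,u]$. Any real $\mu$ is
allowed. \hfill$\lozenge$
\end{definition}

\section{Penetration Analysis with $R_0$}
The following statement contains~\cite[Thm.~1]{source}. It does not require
$W$ to be symmetric.

\begin{thm}\label{thm:pen}
Along any SIS or SIR trajectory with $x(0)\ne0$, some community $i$
satisfies
\[
\liminf_{t\to\infty}s_i(t)\le\frac1{R_0}.
\]
In particular, if the trajectory tends to a disease-free equilibrium with
susceptible state $s^*$, then $s_i^*\le1/R_0$ for some $i\in[n]$.
\end{thm}
\noindent\emph{Proof:} Given in Appendix~\ref{app:pen}.\hfill$\blacksquare$

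The idea is to test $W$ on the discounted total of infection,
$y=\int_0^\infty e^{-\lambda t}x(t)\,dt$. If every $s_i$ stays above $c$,
then \eqref{eq:x} says that $cW$ can barely expand $y$, and this forces
$cR_0\le1$.

\begin{remark}
The condition $x(0)\ne0$ says that an epidemic takes place, and the proof
in~\cite{source} assumes it too. Without it, the constant state in which
everyone is susceptible would violate the bound whenever $R_0>1$.
\end{remark}

\section{Privacy Mechanism for $R_0$}
\subsection{Input Perturbation Mechanism}
\begin{mechanism}[Bounded Gaussian mechanism \cite{chenhale,source}]
\label{mech}
For $(i,j)\in E$ with $i\le j$, independently draw
$\tilde w_{ij}=\tilde w_{ji}\sim
\TG(w_{ij},\sigma,\underline w_{ij},\bar w_{ij})$.
Leave the other entries at zero, and release $\tilde R_0=\rho(\tilde W)$.
\hfill$\lozenge$
\end{mechanism}

The choice of $\sigma$ for a privacy level $\epsilon$ is imported
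in~\cite[Eq.~(7)]{source} from~\cite{chenhale}. We do not revisit it, since
our bounds hold for every $\sigma>0$. For $(i,j)\in E$ let
$\alpha_{ij}=(\underline w_{ij}-w_{ij})/\sigma$ and
$\beta_{ij}=(\bar w_{ij}-w_{ij})/\sigma$. The two constants
of~\cite{source} are
\begin{align*}
\xi_e&=\sum_{(i,j)\in E}
\frac{\beta_{ij}\varphi(\beta_{ij})-\alpha_{ij}\varphi(\alpha_{ij})}
{\Phi(\beta_{ij})-\Phi(\alpha_{ij})},\\
\xi_p&=\sigma\Bigg[\sum_{(i,j)\in E}
\bigg(\frac{\varphi(\alpha_{ij})-\varphi(\beta_{ij})}
{\Phi(\beta_{ij})-\Phi(\alpha_{ij})}\bigg)^2\Bigg]^{1/2}.
\end{align*}
The next result is~\cite[Thm.~2]{source}.

\begin{thm}\label{thm:moment}
The output of Mechanism~\ref{mech} satisfies
\begin{align*}
\E\big[|\tilde R_0-R_0|\big]&\le\sigma\sqrt{n_w-\xi_e}\le\sigma\sqrt{n_w},\\
\Var\big[|\tilde R_0-R_0|\big]&\le\sigma^2(n_w-\xi_e)\le\sigma^2n_w .
\end{align*}
\end{thm}
\noindent\emph{Proof:} Given in Appendix~\ref{app:moment}.\hfill$\blacksquare$

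\subsection{Use of $\tilde R_0$ for Epidemic Analysis}
An analyst who holds only the private value will use $1/\tilde R_0$ in
Theorem~\ref{thm:pen}. For $t\in(0,R_0-\xi_p)$, define
\[
u_1=\frac1{R_0}-\frac1{R_0+t+\xi_p},\quad
u_2=\frac1{R_0-t-\xi_p}-\frac1{R_0},
\]
and the failure probability
\[
F(t)=\Prob\left[\left|\frac1{\tilde R_0}-\frac1{R_0}\right|
\ge\max\{u_1,u_2\}\right].
\]
The claim of~\cite[Thm.~3]{source} is that
\begin{equation}\label{eq:claim}
F(t)\le4\exp\left(4.4n-\frac{t^2}{\kappa\sigma^2}\right)
\end{equation}
with $\kappa=2$. That claim is false in general, and we prove the following
in its place.

\begin{thm}\label{thm:tail}
For all $t\in(0,R_0-\xi_p)$ and $\delta\in(0,1/\sqrt2)$,
\begin{equation}\label{eq:tail}
F(t)\le\left(1+\frac1\delta\right)^{n}
\exp\left(-\frac{(1-2\delta^2)^2\,t^2}{4\sigma^2}\right).
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] \eqref{eq:claim} holds with $\kappa=4.003$, even without the
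factor $4$;
\item[(ii)] \eqref{eq:claim} holds with $\kappa=2$ whenever
$v^2:=t^2/(2\sigma^2)-4.4n$ is at most $2.24+0.12n$.
\end{enumerate}
\end{thm}
\noindent\emph{Proof:} Given in Appendix~\ref{app:tail}.\hfill$\blacksquare$

For instance, the worked example in~\cite{source} has $n=15$ and confidence
$0.92$. This corresponds to $v^2=\log50<4.04$, which part~(ii) covers. The
original constant fails further out in the tail.

\begin{prop}\label{prop:sharp}
Fix $n$, and let all weights be $w_{ij}=1$ with intervals $(0,2]$. Suppose
that there are $C,\kappa>0$ with $F(t)\le Ce^{-t^2/(\kappa\sigma^2)}$ for
all $\sigma>0$ and $t\in(0,n)$. Then $\kappa\ge4-2/n$.
\end{prop}
\noindent\emph{Proof:} Given in Appendix~\ref{app:sharp}.\hfill$\blacksquare$

Every $\sigma>0$ meets the condition~\cite[Eq.~(7)]{source} once $\epsilon$
is large enough, so these examples fall under~\cite[Thm.~3]{source}. Thus
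$\kappa=2$ fails for each $n\ge2$, and no $\kappa<4$ works for all $n$. The
constant enters the proof in~\cite{source} through its Lemma~3. That lemma
attaches explicit values to~\cite[Cor.~4.4.8]{vershynin}, where the
constant is left unspecified.

\section{Conclusions}
The penetration bound follows from the infection equation alone, once the
next generation matrix is tested on a discounted integral of the
trajectory. The mean and variance bounds of~\cite{source} hold as stated.
Its tail bound needs a larger constant in the exponent, and the best
constant valid for all networks lies between $4$ and $4.003$.

\appendix
One lemma serves both accuracy bounds. Theorem~\ref{thm:pen} does not
use it.

\begin{lemma}\label{lem}
Let $Z\sim\TG(0,1,\alpha,\beta)$ and $D=\Phi(\beta)-\Phi(\alpha)$. Then
\[
\E Z=\frac{\varphi(\alpha)-\varphi(\beta)}{D},\quad
\E Z^2=1-\frac{\beta\varphi(\beta)-\alpha\varphi(\alpha)}{D},
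\]
and $\E e^{\eta(Z-\E Z)}\le e^{\eta^2/2}$ for all real $\eta$.
\end{lemma}

\noindent\emph{Proof:}
The mean follows from $z\varphi(z)=-\varphi'(z)$. Let $p_\eta$ be the
density of $\TG(\eta,1,\alpha,\beta)$ on $[\alpha,\beta]$. Since
$p_\eta'=-(z-\eta)p_\eta$, integration by parts gives, for any $m$,
\begin{multline}\label{eq:parts}
\int_\alpha^\beta(z-m)(z-\eta)p_\eta(z)\,dz\\
=1-(\beta-m)p_\eta(\beta)-(m-\alpha)p_\eta(\alpha).
\end{multline}
The case $m=\eta=0$ is the formula for $\E Z^2$. If instead $m$ is the mean
of $p_\eta$, then $m\in[\alpha,\beta]$ and \eqref{eq:parts} shows that
$p_\eta$ has variance at most $1$. As $p_\eta(z)\propto e^{\eta z}p_0(z)$,
this variance is the second derivative of
$K(\eta)=\log\E e^{\eta(Z-\E Z)}$. Together with $K(0)=K'(0)=0$, this gives
$K(\eta)\le\eta^2/2$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:pen}}\label{app:pen}
If the claim fails, there is a $c>1/R_0$ such that $s_i(t)\ge c$ for all
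$i$ from some time on. Since $\dot x_i\ge-\gamma_ix_i$, the vector $x$ is
still nonzero at that time, which we take as time $0$. For $\lambda>0$ put
\[
y=\int_0^\infty e^{-\lambda t}x(t)\,dt .
\]
This vector is nonnegative and nonzero, and it is finite because $x$ is
bounded. Integration by parts and~\eqref{eq:x} give
\[
\lambda y\ge\lambda y-x(0)=\int_0^\infty e^{-\lambda t}\dot x(t)\,dt
\ge cBy-\Gamma y ,
\]
and therefore
\begin{equation}\label{eq:test}
cWy\le(1+\lambda/\gamma_{\min})\,y .
\end{equation}
By~\eqref{eq:test}, $y_j>0$ and $w_{ij}>0$ imply $y_i>0$. The network is
connected, so every entry of $y$ is positive. Now \eqref{eq:test} says that
the nonnegative matrix $\diag(y)^{-1}(cW)\diag(y)$ has row sums at most
$1+\lambda/\gamma_{\min}$. This matrix is similar to $cW$, so
$cR_0\le1+\lambda/\gamma_{\min}$. Letting $\lambda\to0$ contradicts
$c>1/R_0$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:moment}}\label{app:moment}
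On symmetric matrices $\rho$ is the norm $\|\cdot\|_2$, so
\begin{equation}\label{eq:lip}
|\tilde R_0-R_0|\le\|\tilde W-W\|_2\le\|\tilde W-W\|_F .
\end{equation}
For $(i,j)\in E$, the variable $(\tilde w_{ij}-w_{ij})/\sigma$ has law
$\TG(0,1,\alpha_{ij},\beta_{ij})$. Summing the second moments in
Lemma~\ref{lem} gives
\[
\E\big[|\tilde R_0-R_0|^2\big]\le\E\|\tilde W-W\|_F^2=\sigma^2(n_w-\xi_e).
\]
A second moment bounds both the squared mean and the variance. Finally,
$\xi_e\ge0$ because $\alpha_{ij}<0\le\beta_{ij}$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}
Let $A=\tilde W-\E\tilde W$. Lemma~\ref{lem} gives
$\|\E\tilde W-W\|_F=\xi_p$. If $\|A\|_2<t$, then
$|\tilde R_0-R_0|<t+\xi_p$ by~\eqref{eq:lip}, and so
$-u_1<1/\tilde R_0-1/R_0<u_2$. Hence $F(t)\le\Prob[\|A\|_2\ge t]$.

\emph{A fixed direction.} For a unit vector $z$,
\[
z^TAz=\sum_iz_i^2a_{ii}+\sum_{i<j}2z_iz_ja_{ij}.
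\]
The terms are independent, and the squares of the coefficients sum to
$2-\sum_iz_i^4\le2$. Lemma~\ref{lem} gives
$\E e^{\eta z^TAz}\le e^{\sigma^2\eta^2}$. For $h>0$, Markov's inequality
with $\eta=\pm h/(2\sigma^2)$ then gives
\begin{equation}\label{eq:fixed}
\Prob\big[|z^TAz|\ge h\big]\le2e^{-h^2/(4\sigma^2)}.
\end{equation}

\emph{A random direction.} Draw $X$ uniformly from the ball of radius
$1+\delta$ about the origin, independently of $A$, and put $z=X/\|X\|_2$.
By independence, \eqref{eq:fixed} still holds.

Given $A$, let $q$ be a unit eigenvector whose eigenvalue has modulus
$\|A\|_2$. The two balls of radius $\delta$ about $\pm q$ are disjoint and
lie in the large ball, so $X$ falls in one of them with probability
$2(1+1/\delta)^{-n}$. When it does, $q$ is within $\delta$ of the line
spanned by $z$, so the angle $\theta$ between $z$ and $q$ has
$\sin\theta\le\delta$. Since $A$ preserves $q^\perp$,
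\[
|z^TAz|\ge(\cos^2\theta-\sin^2\theta)\|A\|_2\ge(1-2\delta^2)\|A\|_2 .
\]
Averaging over $A$ yields
\[
\frac{2\,\Prob[\|A\|_2\ge t]}{(1+1/\delta)^{n}}
\le\Prob\big[|z^TAz|\ge(1-2\delta^2)t\big],
\]
and \eqref{eq:tail} follows from~\eqref{eq:fixed}.

\emph{Constants.} For (i), take $\delta=1/80$ and note that $\log81<4.4$
and $4/(1-1/3200)^2<4.003$. For (ii), take $\delta=1/4$. The right side
of~\eqref{eq:tail} becomes $5^n\exp(-\frac{49}{128}(v^2+4.4n))$. This is at
most $4e^{-v^2}$ when
\[
\tfrac{79}{128}\,v^2\le\log4+\big(\tfrac{49}{128}\cdot4.4-\log5\big)n,
\]
which holds for $v^2\le2.24+0.12n$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Here $R_0=n$, $\xi_p=0$ and $\tilde w_{ij}=1+\sigma Z_{ij}$, where
$Z_{ij}=Z_{ji}\sim\TG(0,1,-1/\sigma,1/\sigma)$. The Rayleigh quotient of
the all-ones vector gives
\[
\tilde R_0\ge n+\sigma S,\qquad
S=\frac1n\sum_iZ_{ii}+\frac2n\sum_{i<j}Z_{ij}.
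\]
As $\sigma\to0$, the variable $S$ converges in law to $N(0,2-1/n)$.

Fix $\tau>0$ and put $t=\tau\sigma$, with $\sigma$ so small that $t<n/2$.
We have $u_2\ge u_1$, and the inequality $1/n-1/\tilde R_0\ge u_2$ is
equivalent to $\tilde R_0\ge n+nt/(n-2t)$. Therefore, as $\sigma\to0$,
\begin{align*}
Ce^{-\tau^2/\kappa}\ge F(\tau\sigma)
&\ge\Prob\left[S\ge\frac{n\tau}{n-2\tau\sigma}\right]\\
&\longrightarrow1-\Phi\bigg(\frac{\tau}{\sqrt{2-1/n}}\bigg).
\end{align*}
Now let $\tau\to\infty$. Since $\log(1-\Phi(a))\sim-a^2/2$ as
$a\to\infty$, we obtain $\kappa\ge4-2/n$.\hfill$\blacksquare$

\end{document}
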